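\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\lm{\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf 1}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Sample Average Approximation Bounds\\ for Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dvinskikh showed that, for the population Wasserstein barycenter problem, the Sample Average Approximation (SAA) can have better complexity bounds than standard implementations of the Stochastic Approximation (SA). We give a short, self-contained proof of her SAA theorems, both for optimal transport and for entropy-regularized optimal transport. It uses one property of the transport cost: up to the entropy of the barycenter, the cost is convex and Lipschitz in the $\ell_1$-norm. The sample size and the confidence region then follow from a single comparison of optimal values, and the running times follow from a single Mirror Prox estimate. The proof needs no lower bound on the masses. For entropic barycenters on $n$ points, it also lowers the sample size by a factor $n$ and the total complexity by a factor $n^{3/2}$.
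\end{abstract}

\section{Introduction}

Let $q$ be a random element of the probability simplex $\Delta_n$, $n\ge2$, with an arbitrary distribution. We ask how many independent copies of $q$, and how many operations, suffice to approximate its barycenter. Fix a cost matrix $C\in\R_+^{n\times n}$ with largest entry $c\triangleq\|C\|_\infty>0$. For $\gamma\ge0$ put
\[
W_\gamma(p,q)\triangleq\min\left\{\la C,\pi\ra-\gamma E(\pi):\ \pi\in\R_+^{n\times n},\ \pi\one=p,\ \pi^\top\one=q\right\},
\]
where $E(\pi)\triangleq-\la\pi,\log\pi\ra$. Then $W\triangleq W_0$ is the optimal transport (OT) cost, and $W_\gamma$ with $\gamma>0$ is its entropic regularization \cite{cuturi}. A population Wasserstein barycenter (WB), or Fr\'echet mean, is a solution $p^*_\gamma$ of
\begin{equation}\label{eq:pop}
\min_{p\in\Delta_n}W_\gamma(p)\triangleq\E_qW_\gamma(p,q).
\end{equation}
We write $p^*$ for $p_0^*$.

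\medskip
\textbf{Background on the SA and the SAA.}
The SA makes one stochastic gradient step per observation. The SAA draws $m$ observations and minimizes the empirical average, possibly with a penalty, to a precision $\e'$. After \cite{njls}, the SA was usually regarded as the cheaper approach. Dvinskikh \cite{dv} showed that the order of the complexity bounds can be reversed for \eqref{eq:pop}. Her main result is that the SAA reaches accuracy $\e$ with probability $1-\alpha$ at the following costs.
\begin{enumerate}
\item[(A)] For $\gamma>0$, one can take $m=O\big(\frac{nc^2}{\alpha\gamma\e}\big)$ and $\e'$ of order $\frac{\gamma\e^2}{nc^2}$. The output lies within $\sqrt{2\e/\gamma}$ of $p^*_\gamma$ in the $\ell_2$-norm, and the complexity is $\widetilde O\big(\frac{n^4c^4}{\alpha\gamma^2\e^2}\big)$ \cite[Theorem 4.3]{dv}.
\item[(B)] For $\gamma=0$, entropic regularization gives complexity $\widetilde O\big(\frac{n^4c^4}{\alpha\e^4}\big)$ \cite[Theorem 5.3]{dv}.
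\item[(C)] For $\gamma=0$, a Bregman penalty allows $m=\widetilde O\big(\frac{c^2}{\alpha\e^2}\big)$ and $\e'$ of order $\frac{\e^3}{c^2}$ up to logarithms. For fixed $\alpha$, the complexity of Mirror Prox is $\widetilde O\big(\frac{n^{5/2}c^5}{\e^5}\big)$ \cite[Theorem 5.4]{dv}.
\end{enumerate}

\subsection{Contribution and Related Work}

We prove (A), (B) and (C) from first principles. The proof is simpler in three places.

\textbf{Properties of the cost.}
The proof in \cite{dv} imports two estimates from \cite{bcp}: strong convexity in the $\ell_2$-norm, obtained from the Hessian of a dual function, and a Lipschitz bound that holds only away from the boundary of $\Delta_n$. Lemma \ref{lem:V} replaces both. The splitting of $W_\gamma$ in that lemma is known, and Chizat \cite[Propositions 2.2 and 2.4]{chizat} observed that it makes strong convexity immediate. He mentions estimation rates for a distribution of measures as a further question \cite[Section 2.4]{chizat}. Our point is that (A)--(C) need nothing else about transport.

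\textbf{Sample size.}
The shortest argument we know is replace-one stability \cite{be,ssss}, \cite[Chapter 13]{ssbd}. It bounds the distance between two empirical minimizers and converts this distance into a generalization bound. It is cited in \cite{dv} and then adapted separately to (A) and to (C); see \cite{survey} for a current account. We keep the idea of replacing one observation, but compare only the optimal \emph{values}, which have equal expectations. This takes one inequality, and no second minimizer appears. A similar comparison is standard in online learning \cite{mcmahan}.

We assume only that \emph{differences} of losses are Lipschitz, so the entropy and the penalty cancel, and one statement covers all three cases. Related relaxations of the Lipschitz assumption appear in \cite{ssbd,lt}. As in \cite{dv}, the dependence on $\alpha$ is $1/\alpha$; for logarithmic dependence with Lipschitz losses see \cite{kz}.

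\textbf{Total complexity.}
Two solvers are cited in \cite{dv}. One is the accelerated Iterative Bregman Projections (IBP) method \cite{guminov}. The other is Mirror Prox on the reformulation of \cite{jst,dt}, which rests on the rounding procedure of \cite{awr}. Here Lemma \ref{lem:V} gives a saddle-point reformulation in one line, without rounding or bounds on dual solutions, and one solver serves all cases. We include its analysis, whose technique is not new. It is that of \cite{nem}, with relative smoothness handled as in \cite{cst} and with growing steps as in \cite{cp}. Bregman primal-dual methods with comparable rates for the unpenalized problem are given in \cite{cc}.

\subsection{Preliminaries}

\textbf{Notations.}
The $j$-th entry of a vector $g$ is $[g]_j$, and $\osc g$ is its largest entry minus its smallest. Logarithms, exponentials and powers act entrywise. Matrices are treated as vectors in $\la\cdot,\cdot\ra$ and $\|\cdot\|_1$. The Bregman divergence of $r$ is $B_r(p,p')\triangleq r(p)-r(p')-\la\nabla r(p'),p-p'\ra$, and $\KL\triangleq B_{-E}$. An evaluation of $\exp$ or $\log$ counts as one operation, and $\widetilde O$ omits logarithmic factors. For probability vectors $p,p'$, subtracting a constant from $g$ shows that
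\begin{equation}\label{eq:osc}
\la g,p-p'\ra\le\tfrac12(\osc g)\,\|p-p'\|_1 .
\end{equation}

\begin{definition}
A function $f$ on a convex set is $\mu$-strongly convex in a norm $\|\cdot\|$ if
$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\frac\mu2t(1-t)\|x-y\|^2$ for all $x,y$ and $t\in[0,1]$.
\end{definition}
\noindent If $y$ minimizes such a function, letting $t\to0$ gives
\begin{equation}\label{eq:growth}
f(x)\ge f(y)+\tfrac\mu2\|x-y\|^2 .
\end{equation}

The proof of (A)--(C) uses three classical facts.
\begin{itemize}
\item \emph{Pinsker's inequality:} $\KL(p,p')\ge\frac12\|p-p'\|_1^2$. Equivalently, $-E$ is $1$-strongly convex on a simplex in the $\ell_1$-norm.
\item \emph{The log-sum inequality:} $\KL$ is jointly convex and does not increase on passing to marginals.
\item \emph{The minimax theorem:} $\min_x\sup_\nu=\sup_\nu\min_x$ for a continuous function that is convex in $x$ on a compact convex set and affine in $\nu\in\R^n$.
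\end{itemize}

\subsection{Paper organization}

Section \ref{sec:general} treats a general stochastic problem. Section \ref{sec:entropic} proves (A), and Section \ref{sec:ot} proves (B) and (C). Section \ref{sec:compare}, which these proofs do not use, supplies the SA side of the comparison.

\section{Strongly Convex Optimization Problem}\label{sec:general}

Let $X\subset\R^n$ be compact and convex. Let $f(x,\xi)$ be bounded, continuous in $x$ and measurable in $\xi$. For independent copies $\xi_1,\dots,\xi_m$ of $\xi$, put
\[
F(x)\triangleq\E f(x,\xi),\qquad \hat F(x)\triangleq\frac1m\sum_{i=1}^mf(x,\xi_i).
\]
Let $x^*$ and $\hat x$ minimize $F$ and $\hat F$ on $X$. We write $\hat x_{\e'}$ for any point with $\hat F(\hat x_{\e'})\le\hat F(\hat x)+\e'$.

\begin{theorem}\label{th:saa}
Suppose that, in some norm, every $f(\cdot,\xi)$ is $\mu$-strongly convex and every difference $f(\cdot,\xi)-f(\cdot,\xi')$ is $L$-Lipschitz. Then, with probability at least $1-\alpha$, every $\hat x_{\e'}$ satisfies
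\begin{equation}\label{eq:saa}
F(\hat x_{\e'})-F(x^*)\le\frac{L^2}{2\alpha\mu m}+L\sqrt{\frac{2\e'}{\mu}}+\e'.
\end{equation}
The right-hand side is at most $\e$ if $m\ge\frac{L^2}{\alpha\mu\e}$ and $\e'\le\min\big\{\frac\e4,\frac{\mu\e^2}{32L^2}\big\}$.
\end{theorem}

\begin{proof}
Take one more independent copy $\xi_0$ and put $h\triangleq f(\cdot,\xi_0)-f(\cdot,\xi_1)$. For $x\in X$ and $t=\|x-\hat x\|$, inequality \eqref{eq:growth} gives
\[
\hat F(x)+\frac{h(x)}m\ \ge\ \hat F(\hat x)+\frac{h(\hat x)}m+\frac{\mu t^2}2-\frac{Lt}m\ \ge\ \min\hat F+\frac{h(\hat x)}m-\frac{L^2}{2\mu m^2}.
\]
The left-hand side is the sample average for $\xi_0,\xi_2,\dots,\xi_m$, so its minimum has the same expectation as $\min\hat F$. Hence $\E h(\hat x)\le L^2/(2\mu m)$. By independence, $\E f(\hat x,\xi_0)=\E F(\hat x)$. By symmetry, $\E f(\hat x,\xi_1)=\E\hat F(\hat x)\le\E\hat F(x^*)=F(x^*)$. Therefore
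\[
\E\left[F(\hat x)-F(x^*)\right]\le\frac{L^2}{2\mu m},
\]
and Markov's inequality gives the first term of \eqref{eq:saa}. Finally, $F-\hat F$ is an average of differences of losses, so it is $L$-Lipschitz. With \eqref{eq:growth} this gives
\[
F(\hat x_{\e'})-F(\hat x)\le\e'+L\|\hat x_{\e'}-\hat x\|\le\e'+L\sqrt{2\e'/\mu}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lip}
If the losses themselves are $M$-Lipschitz, as assumed in \cite{dv}, one can take $L=2M$ and replace the last bound by $M\sqrt{2\e'/\mu}$. This gives the inequality of \cite[Theorems 2.3 and 4.3]{dv}, with $2$ in place of the constant $4$. Without that assumption the term $\e'$ is necessary, as a loss independent of $\xi$ shows.
\end{remark}

\section{Fr\'echet Mean with respect to Entropy-Regularized Optimal Transport}\label{sec:entropic}

\subsection{Properties of Entropy-Regularized Optimal Transport}

\begin{lemma}\label{lem:V}
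For all $\gamma\ge0$ and $q\in\Delta_n$, the function $V(p,q)\triangleq W_\gamma(p,q)+\gamma E(p)$ is convex and $\frac c2$-Lipschitz in $p\in\Delta_n$ in the $\ell_1$-norm.
\end{lemma}

\begin{proof}
Keep the constraint $\pi\one=p$ and introduce a multiplier $\nu$ for $\pi^\top\one=q$. Write the $j$-th row of $\pi$ as $[p]_js_j$ with $s_j\in\Delta_n$, so that $E(\pi)=E(p)+\sum_j[p]_jE(s_j)$. By the minimax theorem,
\[
V(p,q)=\sup_{\nu\in\R^n}\left\{\la\nu,q\ra+\la\psi(\nu),p\ra\right\},\qquad
[\psi(\nu)]_j\triangleq\min_{s\in\Delta_n}\left\{\la C_j-\nu,s\ra-\gamma E(s)\right\},
\]
where $C_j$ is the $j$-th row of $C$. Only the term $\la C_j,s\ra\in[0,c]$ depends on $j$, so $\osc\psi(\nu)\le c$. By \eqref{eq:osc}, $V(\cdot,q)$ is a supremum of $\frac c2$-Lipschitz affine functions.
\end{proof}

For $\gamma>0$, the loss $W_\gamma(\cdot,q)=V(\cdot,q)-\gamma E$ is not Lipschitz on $\Delta_n$. However, the entropy cancels in differences. Thus Theorem \ref{th:saa} applies on the whole simplex, in the $\ell_1$-norm, with $\mu=\gamma$ and $L=c$. This settles the statistical part of (A), and it remains to count operations.

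\subsection{The Empirical Problem: Mirror Prox}\label{sec:mp}

For $\gamma,\lm\ge0$ consider
\begin{equation}\label{eq:emp}
\min_{p\in\Delta_n}\hat F(p)\triangleq\frac1m\sum_{i=1}^mW_\gamma(p,q_i)+\lm r(p),
\end{equation}
and write $\hat p_{\e'}$ for any point within $\e'$ of the optimal value. The penalty $r$ is needed only for (C). We assume that it is convex and differentiable, that $\nabla r$ costs $O(n)$ operations, and that $B_r\le\ell\,\KL$ for a constant $\ell$.

Let $\Pi$ be the set of tuples $\pi=(\pi_1,\dots,\pi_m)$ of nonnegative matrices with $\pi_i^\top\one=q_i$; columns of zero mass are deleted. For tuples, inner products and entropies are \emph{averaged} over $i$, and $\|u\|^2\triangleq\la u,u\ra$. Put
\begin{gather*}
p_i\triangleq\pi_i\one,\qquad \bar p=\bar p(\pi)\triangleq\frac1m\sum_ip_i,\qquad A\pi\triangleq(p_i-\bar p)_{i=1}^m,\\
\varphi(\pi)\triangleq\frac1m\sum_i\la C,\pi_i\ra+\lm r(\bar p),\qquad \Phi\triangleq\varphi-\gamma E .
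\end{gather*}
Then $\min\hat F=\Phi(\pi^*)$, where $\pi^*$ minimizes $\Phi$ on $\Pi$ subject to $A\pi=0$. Lemma \ref{lem:V} and the concavity of $E$ give, for every $\pi\in\Pi$,
\begin{equation}\label{eq:penalty}
\hat F(\bar p)\le\frac1m\sum_i\Big(W_\gamma(p_i,q_i)+\frac c2\|p_i-\bar p\|_1\Big)+\lm r(\bar p)\le\Phi(\pi)+\max_{\|u\|_\infty\le c/2}\la u,A\pi\ra .
\end{equation}

We apply Mirror Prox to $\Phi(\pi)+\la u,A\pi\ra$. For $z=(\pi,u)\in\Pi\times\R^{mn}$ and steps $\eta_k>0$, define
\begin{gather*}
G(z)\triangleq\big(\nabla\varphi(\pi)+A^\top u,\,-A\pi\big),\qquad K(\pi,\pi')\triangleq\frac1m\sum_i\KL(\pi_i,\pi_i'),\\
D_k(z,z')\triangleq b_kK(\pi,\pi')+\tfrac12\|u-u'\|^2,\qquad b_k\triangleq\eta_k^2+\lm\ell\eta_k .
\end{gather*}
Start from $z^1=(\pi^1,0)$ with $\pi_i^1=\frac1n\one q_i^\top$, and iterate
\begin{equation}\label{eq:mp}
\begin{gathered}
w^k=(\sigma^k,v^k)=P_k(G(z^k)),\qquad z^{k+1}=(\pi^{k+1},u^{k+1})=P_k(G(w^k)),\\
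P_k(g)\triangleq\arg\min_z\left\{\eta_k\la g,z\ra-\eta_k\gamma E(\pi)+D_k(z,z^k)\right\}.
\end{gathered}
\end{equation}
The map $P_k$ is explicit. For $g=(g_\pi,g_u)$, it sets $u=u^k-\eta_kg_u$ and rescales the columns of $\exp\frac{b_k\log\pi^k-\eta_kg_\pi}{b_k+\gamma\eta_k}$ to the prescribed sums. So all plans stay positive, and an iteration costs $O(mn^2)$ operations. After $T$ iterations the output is $\hat p\triangleq\bar p(\tilde\sigma)$, where $\tilde\sigma\triangleq\frac1S\sum_{k\le T}\eta_k\sigma^k$ and $S\triangleq\sum_{k\le T}\eta_k$.

\begin{theorem}\label{th:mp}
The output of \eqref{eq:mp} satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\gamma>0$, $\lm=0$ and $\eta_k=\gamma k/3$, then $\hat F(\hat p)-\min\hat F\le nc^2/(\gamma T^2)$.
\item[(b)] If $\gamma=0$ and $\eta_k=c\sqrt{n/(8\log n)}$, then $\hat F(\hat p)-\min\hat F\le(c\sqrt{n\log n}+\lm\ell\log n)/T$.
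\end{enumerate}
\end{theorem}

\begin{proof}
Subtracting the mean does not increase $\|\cdot\|$. Hence Pinsker's inequality and the log-sum inequality give, respectively,
\begin{equation}\label{eq:smooth}
\|A(\pi-\pi')\|^2\le\frac1m\sum_i\|\pi_i-\pi'_i\|_1^2\le2K(\pi,\pi'),\qquad 0\le B_\varphi\le\lm\ell K .
\end{equation}
In both cases $b_{k+1}\le b_k+\gamma\eta_k$. At any $z$, the function minimized in \eqref{eq:mp} exceeds its value at its minimizer $z'$ by $D_k(z,z')+\gamma\eta_kK(\pi,\pi')$, which is at least $\max\{D_k,D_{k+1}\}(z,z')$. Use this at $z^{k+1}$ for the first step and at an arbitrary $z$ for the second, and add:
\begin{align}
\eta_k\big[\la G(w^k),w^k-z\ra&-\gamma E(\sigma^k)+\gamma E(\pi)\big]\le D_k(z,z^k)-D_{k+1}(z,z^{k+1})\notag\\
&+\eta_k\la G(w^k)-G(z^k),w^k-z^{k+1}\ra-D_k(w^k,z^k)-D_k(z^{k+1},w^k).\label{eq:step}
\end{align}
The inner product on the second line equals
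\begin{multline*}
B_\varphi(\sigma^k,\pi^k)+B_\varphi(\pi^{k+1},\sigma^k)-B_\varphi(\pi^{k+1},\pi^k)\\
+\la v^k-u^k,A(\sigma^k-\pi^{k+1})\ra+\la u^{k+1}-v^k,A(\sigma^k-\pi^k)\ra .
\end{multline*}
By \eqref{eq:smooth}, the inequality $\eta_k\la x,y\ra\le\frac12\|x\|^2+\frac{\eta_k^2}2\|y\|^2$ and the choice of $b_k$, the second line of \eqref{eq:step} is therefore nonpositive.

Take $z=(\pi^*,u)$. Since $A\pi^*=0$ and $\varphi$ is convex, the bracket in \eqref{eq:step} is at least $\Phi(\sigma^k)+\la u,A\sigma^k\ra-\Phi(\pi^*)$. Sum over $k$, use the convexity of $\Phi$, and maximize over $\|u\|_\infty\le c/2$, where $\|u\|^2\le nc^2/4$. By \eqref{eq:penalty},
\[
\hat F(\hat p)-\min\hat F\le\frac{b_1K^*+nc^2/8}{S},\qquad K^*\triangleq K(\pi^*,\pi^1).
\]
Since $\pi^*\le n\pi^1$ entrywise, $K^*\le\log n$, which gives (b).

In case (a), $A\pi^1=0$ implies $\Phi(\pi^*)\le\Phi(\pi^1)$. Also $K^*=E(\pi^1)-E(\pi^*)$. By \eqref{eq:osc} and Pinsker's inequality, $\gamma K^*\le\varphi(\pi^1)-\varphi(\pi^*)\le\frac c2\sqrt{2K^*}$. Thus $b_1K^*=\gamma^2K^*/9\le c^2/18$, and $S\ge\gamma T^2/6$ gives (a).
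\end{proof}

\subsection{The SAA Approach}

\begin{theorem}\label{th:A}
Let $\gamma>0$ and $\lm=0$ in \eqref{eq:emp}. With probability at least $1-\alpha$,
\[
W_\gamma(\hat p_{\e'})-W_\gamma(p_\gamma^*)\le\frac{c^2}{2\alpha\gamma m}+c\sqrt{\frac{2\e'}\gamma}+\e'.
\]
Let $c\le M\le\sqrt n\,c$ and $0<\e\le8M^2/\gamma$, and take $m=\big\lceil\frac{M^2}{\alpha\gamma\e}\big\rceil$ and $\e'=\frac{\gamma\e^2}{32M^2}$. Then, on the same event,
\[
W_\gamma(\hat p_{\e'})-W_\gamma(p_\gamma^*)\le\e\qquad\text{and}\qquad\|\hat p_{\e'}-p_\gamma^*\|_2\le\|\hat p_{\e'}-p_\gamma^*\|_1\le\sqrt{2\e/\gamma}.
\]
Method \eqref{eq:mp} computes $\hat p_{\e'}$ with total complexity
\[
O\left(\frac{n^{5/2}cM^3}{\alpha\gamma^2\e^2}\right).
\]
\end{theorem}

\begin{proof}
The bounds on $W_\gamma$ are Theorem \ref{th:saa} with $\mu=\gamma$ and $L=c$. The bound on the distance is \eqref{eq:growth}. By Theorem \ref{th:mp}(a), it suffices to make $T=\lceil c\sqrt{n/(\gamma\e')}\,\rceil=O(\sqrt n\,cM/(\gamma\e))$ iterations, each of cost $O(mn^2)$.
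\end{proof}

The choice $M=\sqrt n\,c$ gives (A). The choice $M=c$ gives a sample size independent of $n$ and complexity $O(n^{5/2}c^4/(\alpha\gamma^2\e^2))$. The upper bound on $\e$ says only that $\e'\le\e/4$. Some such condition is implicit in (A), because for deterministic $q$ the empirical and population errors coincide.

\begin{remark}
The solver named in \cite{dv} for (A) and (B) is the accelerated IBP, whose cost $\widetilde O(mn^{5/2}c/\sqrt{\gamma\e'})$ is quoted there from \cite{guminov}. Up to logarithms, this is the count used above. Our statistical bounds hold for any solver, so the same quotation gives the same totals for the accelerated IBP, and Section \ref{sec:mp} is then needed only for (C). We do not reprove that estimate, and none of our theorems depends on it.
\end{remark}

\section{Fr\'echet Mean with respect to Optimal Transport}\label{sec:ot}

We turn to \eqref{eq:pop} with $\gamma=0$. Since $0\le W\le c$, we may assume $\e\le c$.

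\subsection{The SAA Approach with Regularization}

\begin{theorem}\label{th:B}
Let $\gamma=\e/(4\log n)$, and choose $m$ and $\e'$ as in Theorem \ref{th:A} with $\e/2$ in place of $\e$. Then $W(\hat p_{\e'})-W(p^*)\le\e$ with probability at least $1-\alpha$. The total complexity is
\[
O\left(\frac{n^{5/2}cM^3\log^2n}{\alpha\e^4}\right).
\]
\end{theorem}

\begin{proof}
The entropy of a plan lies in $[0,2\log n]$, so $W-\e/2\le W_\gamma\le W$. Apply Theorem \ref{th:A}.
\end{proof}

Again $M=\sqrt n\,c$ gives (B), and $M=c$ saves a factor $n^{3/2}$.

\subsection{Penalization of the WB problem}

The penalty in (C) is $r=B_d(\cdot,p^1)$, where $p^1\in\Delta_n$ is fixed and $d$ is the prox-function of \cite{btn}:
\[
d(p)\triangleq\frac\ell2\|p\|_a^2,\qquad \ell\triangleq2\log n,\qquad a\triangleq1+\frac1\ell\in(1,2).
\]

\begin{lemma}\label{lem:d}
On $\Delta_n$, the function $d$ is $\frac1e$-strongly convex in the $\ell_1$-norm, $B_d\le\ell\,\KL$, and $B_d\le\ell$.
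\end{lemma}

\begin{proof}
Let $p>0$ and $s=p/\|p\|_a$, so that $p\le s\le\one$. Differentiating twice gives
\[
\la h,\nabla^2d(p)h\ra=\la s^{a-2},h^2\ra+(\ell-1)\la s^{a-1},h\ra^2 .
\]
We have $s^{a-2}\le p^{-1}$ and $\la s^{a-1},h\ra^2\le\|h\|_1^2\le\la p^{-1},h^2\ra$. Thus $\nabla^2d\preceq-\ell\,\nabla^2E$, which gives $B_d\le\ell\,\KL$. By the Cauchy--Schwarz inequality, $\|h\|_1^2\le\la s^{2-a},\one\ra\la s^{a-2},h^2\ra$, and by H\"older's inequality, $\la s^{2-a},\one\ra\le n^{2(a-1)/a}\le e$. This gives strong convexity, which extends to the boundary by continuity. Finally, $\la\nabla d(p'),p'\ra=2d(p')$ and $\nabla d(p')\ge0$, so $B_d(p,p')\le d(p)+d(p')\le\ell$.
\end{proof}

\begin{theorem}\label{th:C}
Let $R>0$ satisfy $B_d(p^*,p^1)\le R^2\le2\log n$. In \eqref{eq:emp} take $\gamma=0$, $r=B_d(\cdot,p^1)$ and
\[
\lm=\frac\e{2R^2},\qquad m=\left\lceil\frac{4e\,c^2R^2}{\alpha\e^2}\right\rceil,\qquad\e'=\min\left\{\frac\e8,\frac{\e^3}{256e\,c^2R^2}\right\}.
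\]
Then $W(\hat p_{\e'})-W(p^*)\le\e$ with probability at least $1-\alpha$. With Mirror Prox, $\hat p_{\e'}$ is computed with total complexity
\[
\widetilde O\left(\frac{n^{5/2}c^5}{\alpha\e^5}\right).
\]
\end{theorem}

\begin{proof}
The penalty cancels in differences. By Lemmas \ref{lem:V} and \ref{lem:d}, Theorem \ref{th:saa} applies to $W(\cdot,q)+\lm r$ with $\mu=\lm/e$, $L=c$ and accuracy $\e/2$. Since $r\ge0$, with probability at least $1-\alpha$,
\[
W(\hat p_{\e'})\le W(p^*)+\lm r(p^*)+\e/2\le W(p^*)+\e .
\]
If $\e^2\le32e\,c^2R^2$, then $\e'$ is the second term of the minimum and $\lm/\e'=O(c^2/\e^2)$. Since $B_r=B_d\le\ell\,\KL$, Theorem \ref{th:mp}(b) shows that $\widetilde O(\sqrt n\,c^3/\e^3)$ iterations of cost $O(mn^2)$ suffice. Otherwise $p^1$ can be returned at once: with $t=\|p-p^1\|_1$, we have $\hat F(p^1)-\hat F(p)\le\frac c2t-\frac\mu2t^2\le\frac{c^2}{8\mu}<\frac\e8=\e'$.
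\end{proof}

This proves (C).

\section{Comparison of the SA and the SAA for the WB Problem}\label{sec:compare}

For completeness we derive the SA sample sizes from Lemma \ref{lem:V} as well. We claim no simplification here. The proof is the usual mirror descent estimate \cite{njls}, followed by the concentration argument of \cite[Theorem 4]{survey}.

Start from $p^1=\one/n$ and let $p^{k+1}\in\Delta_n$ be proportional to $\exp(\log p^k-\eta_kg^k)$. Here $g^k$ is within $\delta$, in the $\ell_\infty$-norm, of a subgradient of $W_\gamma(\cdot,q^k)$ at $p^k$, and $q^k$ is a fresh observation. Put $\tilde p^N\triangleq\frac1N\sum_{k\le N}p^k$.

\begin{theorem}\label{th:sa}
Each of the following holds with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] If $\gamma>0$ and $\eta_k=\frac1{\gamma k}$, then $W_\gamma(\tilde p^N)-W_\gamma(p^*_\gamma)\le4\delta+\frac{(c+2\delta)^2}{\gamma N}\big(1+\log\frac N\alpha\big)$.
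\item[(b)] If $\gamma=\delta=0$ and $\eta_k=\frac{\sqrt{2\log n}}{c\sqrt N}$, then $W(\tilde p^N)-W(p^*)\le2c\sqrt{\log(n/\alpha)/N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $c'=c+2\delta$ and $s^k=g^k-\gamma\log p^k$. Since $p^k>0$, Lemma \ref{lem:V} gives $\osc s^k\le c'$. In case (a), induction shows that $\gamma\log p^{k+1}=-\frac1k\sum_{j\le k}s^j$ up to an additive constant. So $\osc g^k\le2c'$ in both cases.

Let $Z_k=W_\gamma(p^k,q^k)-W_\gamma(p^*_\gamma,q^k)$ and $H_k=\KL(p^*_\gamma,p^k)$. Convexity of $V$ gives $Z_k\le\la g^k,p^k-p_\gamma^*\ra-\gamma H_k+2\delta$. The update gives $\eta_k\la g^k,p^{k+1}-p^*_\gamma\ra=H_k-H_{k+1}-\KL(p^{k+1},p^k)$. By \eqref{eq:osc} and Pinsker's inequality,
\[
Z_k\le2\delta+\tfrac12\eta_kc'^2+(\eta_k^{-1}-\gamma)H_k-\eta_k^{-1}H_{k+1}.
\]
Hence $\sum_kZ_k$ is at most $2\delta N+\frac{c'^2}{2\gamma}(1+\log N)$ in case (a), and at most $c\sqrt{2N\log n}$ in case (b).

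Given the past, $Z_k$ has mean $\Gamma_k=W_\gamma(p^k)-W_\gamma(p^*_\gamma)$ and lies in an interval of length $\rho_k=c\|p^k-p^*_\gamma\|_1$. Hoeffding's lemma bounds the conditional mean of $e^{t(\Gamma_k-Z_k)}$ by $e^{t^2\rho_k^2/8}$. By successive conditioning and Markov's inequality, for fixed $t>0$ and with probability at least $1-\alpha$,
\[
\sum_k\Gamma_k\le\sum_kZ_k+\frac t8\sum_k\rho_k^2+\frac{\log(1/\alpha)}t .
\]
In case (a) take $t=2\gamma/c^2$, so that the middle term is at most $\frac12\sum_k\Gamma_k$ by \eqref{eq:growth}. In case (b) use $\rho_k\le2c$ and take $t=c^{-1}\sqrt{2\log(1/\alpha)/N}$. Convexity of $W_\gamma$ completes the proof.
\end{proof}

With $\frac12\|\cdot\|_2^2$ in place of $\KL$, the same argument gives the bound of \cite[Theorem 4.2]{dv} for projected gradient descent, under the assumption made there that the gradients are bounded.

Table \ref{tab} collects the totals. For the SA we multiply $N$ by the cost of one gradient as quoted in \cite{dv}; we do not rederive these costs. They are $\widetilde O(n^3)$ for $\gamma=0$, and $\widetilde O(n^{5/2}c/(\e\sqrt{\kappa\gamma}))$ for the accelerated Sinkhorn algorithm, where $\kappa$ is the smallest positive eigenvalue of the dual Hessian at the solution.

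\begin{table}[ht]
\centering
\caption{Total complexity for fixed $\alpha$, up to logarithmic factors.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Case & SA (Theorem \ref{th:sa}) & SAA in \cite{dv} & SAA here\\
\midrule
(A) & $n^{5/2}c^3/(\gamma^{3/2}\kappa^{1/2}\e^2)$ & $n^4c^4/(\gamma^2\e^2)$ & $n^{5/2}c^4/(\gamma^2\e^2)$\\
(B) & $n^3c^2/\e^2$ & $n^4c^4/\e^4$ & $n^{5/2}c^4/\e^4$\\
(C) & $n^3c^2/\e^2$ & $n^{5/2}c^5/\e^5$ & $n^{5/2}c^5/\e^5$\\
\bottomrule
\end{tabular}
\end{table}

For $\gamma>0$, the SAA bound is the smaller one when $\kappa\ll\gamma/c^2$. For $\gamma=0$, it is smaller when $n\gg(c/\e)^6$ by (C), and already when $n\gg(c/\e)^4$ by Theorem \ref{th:B}. This recovers the reversal found in \cite{dv}. As there, it compares upper bounds for particular implementations and is not a lower bound for the SA.

\end{document}
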